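# Threshold Bounds for Information Freshness with Unreliable Links and Random Arrivals: A Short Proof by Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Jiang, Zhou and Niu designed an approximate Whittle's index for minimizing the Age of Information (AoI) with Bernoulli arrivals, one-packet buffers and independent link failures. Their main theorem bounds the optimal thresholds of the decoupled single-client problem. We give a short, self-contained proof of these bounds for all positive arrival probabilities, success probabilities and subsidies. Concavity of the cost-to-go function, together with one identity for the value of a buffered packet, reduces the problem to a function of one variable. On the integer state space, a real threshold is determined only up to its ceiling. We specify thresholds for which the bounds hold exactly as published, and show by example that this choice matters.

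## I. Introduction

A remote monitor can act only on the last status update that has reached it. The *Age of Information* (AoI) [2] measures how old that update is. When several clients share one transmitter, the scheduler must weigh the age at each client against the freshness of the waiting packet and the quality of the link.

Whittle's index [3] is a standard tool for this problem. Kadota *et al.* [4] applied it to periodic arrivals over unreliable links, and Hsu [5] to random arrivals without buffers. Niño-Mora [6] covers the no-buffer model with both kinds of randomness. Buffered random arrivals over reliable links are treated in [7], [8]. For buffered random arrivals over unreliable links, Sun *et al.* [1] bounded the optimal thresholds and derived an approximate index from the bounds. Their proof uses six lemmas, two monotonicity properties whose proofs are omitted for unreliable links, and an unspecified extension of the cost-to-go function to real arguments. Tang *et al.* [9] study general age costs by a guess-and-verify calculation that also starts from ordered thresholds.

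In this paper, we prove the main theorem of [1] from one lemma and one identity. The lemma says that the cost-to-go function is concave in the client's age, and its proof gives both monotonicity properties at once. The identity expresses the value of a buffered packet as a sum of nonnegative terms. The bounds then follow from slope estimates and a two-case comparison. No limit of the thresholds and no closed form of the cost-to-go function is needed. The existence and optimality of the threshold policy are proved along the way.

Several ingredients come from earlier work. The threshold equation (8) and the two limiting slopes appear in [1, Lemmas 2–5], following [7]. Step 2 and the first case of Step 3 in Appendix A adapt the closing calculation of [1]. The vanishing-discount method is standard [10], and concavity has been propagated through value iteration in other AoI models, for example in [11]. No result of these papers is assumed.

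## II. System Model and Problem Formulation

A base station (BS) serves several clients in slotted time and can transmit to one of them per slot. The goal is to minimize the long-run average AoI.

Consider one client. A packet for it arrives at the end of each slot with probability $\lambda\in(0,1]$ and replaces the buffered one. A transmission succeeds with probability $p\in(0,1]$. All these events are independent.

The client's state is a pair of integers $(a,d)$. Here $a\ge1$ is the age of the newest packet at the BS, and $a+d\ge a$ is the AoI. A successful transmission first resets $d$ to $0$. The resulting state $(a,d)$ then moves to $(1,a+d)$ if a packet arrives, and to $(a+1,d)$ otherwise.

## III. Scheduling Algorithm Analysis

### A. Whittle's Index

Whittle's relaxation treats each client separately and pays a subsidy $W$ for every idle slot. For an indexable problem, the index of a state is the least subsidy at which idling is optimal there. Indexability is neither used nor proved below.

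We take $W>0$. For $W=0$, always updating is optimal, and the bounds below hold with all thresholds equal to zero. Write

$$q=1-p,\qquad c=\frac Wp,\qquad \Delta=\frac1\lambda+\frac qp\ge1,\qquad D^*=\frac c\Delta .$$

The function $Q(x)=\Delta x+x(x-1)/2$ is strictly increasing on $[0,\infty)$. The positive root of $Q(x)=c$ is

$$\beta=\sqrt{\frac{2W}{p}+\Big(\Delta-\frac12\Big)^2}-\Big(\Delta-\frac12\Big).$$

### B. Decoupled Model

As in the Bellman equation of [1], the cost $C_t$ of slot $t$ is the expected post-action AoI less the subsidy. It is $a+d-W$ when the BS idles and $a+qd$ when it updates. The objective is to minimize $J_\pi=\limsup_{T\to\infty}T^{-1}\sum_{t=1}^T\mathbb E_\pi C_t$.

For a cost-to-go function $h$, put

$$\begin{aligned}
F(a,d)&=a+d+\lambda h(1,a+d)+(1-\lambda)h(a+1,d),\\
\mu_0(a,d)&=F(a,d)-W,\qquad \mu_1(a,d)=qF(a,d)+pF(a,0).
\end{aligned}\tag{1}$$

Thus $\mu_0$ corresponds to idling and $\mu_1$ to updating. The Bellman equation is

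$$h(a,d)+J=\min\{\mu_0(a,d),\mu_1(a,d)\}.\tag{2}$$

The costs and transitions make sense for every real $d\ge0$, so we allow such values. This does not change the original problem, since integer states lead only to integer states.

**Definition 1.** A policy has *thresholds* $\{D_a\}$ if, at integer states, it idles when $d<D_a$ and updates when $d\ge D_a$. The policy depends only on the numbers $\lceil D_a\rceil$.

The choice of action depends on $h$ only through $v(a,d)=h(a,d)-h(a,0)$. Indeed, $g(a,d)=F(a,d)-F(a,0)$ satisfies

$$g=d+Lv,\qquad Lv(a,d)=\lambda[v(1,a+d)-v(1,a)]+(1-\lambda)v(a+1,d).\tag{3}$$

With $\phi(z)=\min\{z,W+qz\}=z-p(z-c)^+$, we have

$$\mu_0-\mu_1=p(g-c),\qquad \min\{\mu_0,\mu_1\}=F(a,0)-W+\phi(g).\tag{4}$$

We therefore construct $v$ first. A *slope* will mean a difference quotient, taken in $d$ for functions of $(a,d)$. Let $\mathcal K$ be the class of functions that are concave and nondecreasing in $d$, nonincreasing in $a$, and satisfy

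$$v(a,0)=0,\qquad v(a,d)\le c+qd/p.\tag{5}$$

**Lemma 1.** There is $v\in\mathcal K$ such that $v=\phi(g)$, where $g=d+Lv$. The function $g$ is nondecreasing in $d$ and nonincreasing in $a$. Every slope of $v$ is at least $q/p$.

*Proof.* For $v\in\mathcal K$, concavity shows that $v(1,a+d)-v(1,a)$ is nonincreasing in $a$ and at most $v(1,d)$. Hence $Lv\in\mathcal K$, which gives the monotonicity of $g$. The map $v\mapsto\phi(d+v)$ also preserves $\mathcal K$, because $\phi$ is concave and nondecreasing, $\phi(0)=0$, and $\phi(c+d/p)=c+qd/p$.

Let $V_n$ be the optimal $n$-slot cost with discount factor $\alpha\in(0,1)$, and let $v_n(a,d)=V_n(a,d)-V_n(a,0)$. The calculation in (4) gives

$$v_0=0,\qquad v_{n+1}=\phi(d+\alpha Lv_n),$$

so $v_n\in\mathcal K$. The costs grow at most linearly in time, so $V_n$ and $v_n$ converge pointwise as $n\to\infty$. By Helly's selection theorem for monotone functions and a diagonal argument, these limits converge pointwise along a sequence $\alpha\uparrow1$. The resulting function lies in $\mathcal K$ and satisfies $v=\phi(d+Lv)$.

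Let $\sigma\ge0$ be the infimum of all slopes of $v$. The slopes of $g$ are at least $1+\sigma$, and those of $\phi$ are at least $q$. Thus $\sigma\ge q(1+\sigma)$, that is, $\sigma\ge q/p$. ∎

Everything below holds for any such vanishing-discount limit $v$. For real $x\ge0$, define

$$f(x)=\sum_{i\ge0}(1-\lambda)^i\,[\,x+i+\lambda v(1,x+i)-J-W\,],\tag{6}$$

where $0^0=1$ and the constant $J$ is fixed by $f(1)=0$. This will be the cost-to-go when the AoI is $x$ and there is nothing new to send. It satisfies

$$f(x)+J+W=x+\lambda v(1,x)+(1-\lambda)f(x+1).\tag{7}$$

By Lemma 1, $f$ is concave, grows at most linearly, and has slopes at least $(1+\lambda q/p)/\lambda=\Delta$. In particular, it is continuous on $(0,\infty)$. For each $a$ there is therefore a unique $\tau_a$ with

$$f(a+\tau_a)-f(a)=c,\qquad 0<\tau_a\le D^*.\tag{8}$$

**Theorem 1.** Let $\lambda,p\in(0,1]$ and $W>0$. The function $h(a,d)=f(a)+v(a,d)$ solves (2), and $\mu_0(a,d)-\mu_1(a,d)$ has the sign of $d-\tau_a$. Every policy that always attains the minimum in (2) is cost optimal. In particular, the policy with thresholds $\tau_1\le\tau_2\le\cdots$ is cost optimal.

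*Proof.* By (7) and $f(1)=0$, we have $F(a,0)=f(a)+J+W$. Together with (4), this gives (2).

Define the value of the buffered packet by $B(a,d)=f(a+d)-h(a,d)$. Subtracting (7) at $a$ from (7) at $a+d$ gives

$$f(a+d)-f(a)=g(a,d)+(1-\lambda)B(a+1,d).\tag{9}$$

Now subtract $v=g-p(g-c)^+$ and iterate. Since $B$ grows at most linearly,

$$\begin{aligned}
B(a,d)&=p\,(g(a,d)-c)^++(1-\lambda)B(a+1,d)\\
&=p\sum_{i\ge0}(1-\lambda)^i\,(g(a+i,d)-c)^+.
\end{aligned}\tag{10}$$

Thus $B$ is nonnegative and nondecreasing in $d$.

If $g(a,d)\le c$, then $B(a,d)=B(a+1,d)=0$, because $g$ is nonincreasing in $a$. In that case (9) reads $f(a+d)-f(a)=g(a,d)$. If $g(a,d)>c$, then (9) gives $f(a+d)-f(a)>c$. In both cases $g(a,d)-c$ has the sign of $d-\tau_a$. By (4), so does $\mu_0-\mu_1$. The monotonicity of $g$ in $a$ orders the $\tau_a$.

It remains to verify optimality. For any policy, with states $s_t$, equation (2) gives

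$$\sum_{t=1}^T\mathbb E\,C_t\ge TJ+h(s_1)-\mathbb E\,h(s_{T+1}).$$

Equality holds for a minimizing policy, which therefore has $J_\pi\le J$, since $h\ge0$. Conversely, if $J_\pi<\infty$, then $\mathbb E\,C_T$ is bounded along a subsequence. The expected AoI in slot $T+1$ is at most $\mathbb E\,C_T+W+1$, and $h=O(a+d)$. Hence $\mathbb E\,h(s_{T+1})$ is bounded along that subsequence, and $J_\pi\ge J$. ∎

We can now state the main theorem of [1], with the thresholds made explicit.

**Theorem 2.** Let $\lambda,p\in(0,1]$ and $W>0$. Put $D_1=\min\{\lceil\tau_1\rceil,\beta,D^*\}$ and $D_a=\tau_a$ for $a\ge2$. Then $\{D_a\}$ and $\{\tau_a\}$ are thresholds of the same optimal policy, and

$$D_a\begin{cases}
\le\dfrac{a-1}{\Delta}\Big(\dfrac{W}{pD_1}+\dfrac{D_1+1-a}{2}-\Delta\Big)+D_1, & a\le D_1,\\[2mm]
\le\dfrac{W}{p\Delta}, & D_1\le a\le\dfrac{W}{p\Delta},\\[2mm]
=\dfrac{W}{p\Delta}, & a\ge\dfrac{W}{p\Delta},
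\end{cases}\tag{11}$$

where

$$D_1\le\sqrt{\frac{2W}{p}+\Big(\Delta-\frac12\Big)^2}-\Big(\Delta-\frac12\Big).$$

The proof is in Appendix A. It also shows that the approximate index of [1] never exceeds a positive subsidy at which idling is optimal. In our notation, that index is

$$\widehat W(a,d)=\begin{cases}p\,Q(z),& d\Delta\ge Q(a),\\ p\,d\Delta,&\text{otherwise,}\end{cases}
\qquad z=\frac{d\Delta+a(a-1)/2}{a-1+\Delta}.\tag{12}$$

**Corollary 1.** If $\lambda,p\in(0,1]$ and $0<W<\widehat W(a,d)$, then $\mu_1(a,d)<\mu_0(a,d)$.

## IV. Numerical Example

The calculation in [1] evaluates a formula for $h(a,0)$, derived for integer $a$, at $a=D_1+1$. When $\tau_1$ is an integer this causes no difficulty, and Theorem 2 then has $D_1=\tau_1$. In general, however, the first line of (11) can fail if $D_1$ is replaced by $\tau_1$. The following example shows this, using the functions $e$ and $\kappa$ of Appendix A. It is not needed for the proof.

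Take $\lambda=p=1/5$ and $W=27/5$, so that $c=27$, $\Delta=9$ and $D^*=3$. Then $e$ is constant on $[3,\infty)$, and $\kappa(1)\le\kappa(2)\le\kappa(3)=3$. Hence $e(3)-e(1)\le3$, and (13) gives $\tau_1>2$. Therefore $\kappa(1)=\kappa(2)=j$, where $j=J+W-\Delta$, and

$$\tau_1=3-\frac{2j-3}{9},\qquad \tau_2=3-\frac{j-2}{9}.$$

At $d=3$ we have $g\ge c$. Eliminating $g$ between (9) and (10) gives

$$B(a,3)=\tfrac15[e(a+3)-e(a)]+\tfrac{16}{25}B(a+1,3).$$

So (14) at $x=3$ reads $3=j+\frac1{25}\big[2j-3+\frac{16}{25}(j-2)\big]$, whence $j=1982/691$.

It follows that $\tau_1=2.6959\ldots$ and $\tau_2=2.9035\ldots$. With $\tau_1$ in place of $D_1$, the bound in (11) for $a=2$ would be $2.9029\ldots<\tau_2$. Theorem 2 instead takes $D_1=\beta=2.7361\ldots$, which describes the same policy and gives the valid bound $2.9290\ldots$.

## V. Conclusions

This paper proves the threshold bounds of [1] for the decoupled model with Bernoulli arrivals and independent link failures. Concavity orders the thresholds, and identity (10) expresses them through one function whose increments are easy to compare. The argument also settles how non-integer thresholds can be chosen so that the published formulas hold without rounding errors.

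## Appendix A: Proof for Theorem 2

Put $e(x)=f(x)-\Delta x$. This function is nondecreasing, and (8) becomes

$$c-\Delta\tau_a=e(a+\tau_a)-e(a).\tag{13}$$

Rearranging (7) gives

$$e(x+1)-e(x)=\kappa(x)-x,\qquad \kappa(x)=J+W-\Delta+\lambda B(1,x).\tag{14}$$

By (10), $\kappa$ is nondecreasing and is constant on $[0,\tau_1]$. Also $\kappa(x)\ge x$, because $e$ is nondecreasing.

Let $P_y(x)=xy-x(x+1)/2$, so that $P_y(m)=\sum_{k=1}^m(y-k)$ for integers $m\ge0$. The concave function $P_x$ takes the same value at $x-1$ and at $x$. Hence

$$P_x(\lfloor x\rfloor)\ge P_x(x)=x(x-1)/2.\tag{15}$$

**Step 1: $\tau_a=D^*$ for $a\ge D^*$.** For $d\ge D^*$, updating is optimal at every $a$, so $v=W+qg$ there. Let $\bar\sigma$ be the supremum, over all $a$, of the slopes of $v$ on $[D^*,\infty)$. It is finite, since concavity and (5) bound it by $c/D^*+q/p$. By (3), $\bar\sigma\le q(1+\bar\sigma)$, so all these slopes equal $q/p$. By (6), $e$ is then constant on $[D^*,\infty)$, and (13) gives the claim.

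**Step 2: $\tau_1\le\beta$.** For $k\le\tau_1$ we have $\kappa(k)=\kappa(\tau_1)\ge\tau_1$. By (13)–(15),

$$c-\Delta\tau_1\ \ge\ e(1+\lfloor\tau_1\rfloor)-e(1)\ \ge\ P_{\tau_1}(\lfloor\tau_1\rfloor)\ \ge\ \frac{\tau_1(\tau_1-1)}2 .$$

This says that $Q(\tau_1)\le c=Q(\beta)$.

**Step 3: the bound for small $a$.** Let $x\in[\tau_1,\beta]$ be either an integer or $\beta$ itself. Put

$$y=\frac cx+\frac{x+1}{2}-\Delta,\qquad m=\lfloor x\rfloor .$$

We claim that

$$\Delta(\tau_a-x)\le P_y(a-1)=(a-1)\Big(\frac cx+\frac{x+1-a}{2}-\Delta\Big),\qquad 1\le a\le x.\tag{16}$$

Note that $P_y(x)=c-\Delta x$. Also $y-x=(c-Q(x))/x\ge0$, with equality when $x=\beta$. Therefore $P_y(m)\ge c-\Delta x$: this is immediate for integer $x$, and follows from (15) for $x=\beta$.

Since $y\ge a$, we have $P_y(a-1)\ge0$, so we may assume $\tau_a>x$. Then $a+\tau_a$ exceeds both $1+\tau_1$ and $1+m$. There are two cases.

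- If $\kappa(a)\le y$, then $\kappa(k)\le y$ for all $k<a$. Comparing (13) at $1$ and at $a$ gives
$$\Delta(\tau_a-x)\le\Delta(\tau_a-\tau_1)\le e(a)-e(1)\le P_y(a-1).$$
- If $\kappa(a)>y$, then $\kappa(k)>y$ for all $k\ge a$. Hence
$$c-\Delta\tau_a\ge e(m+1)-e(a)>P_y(m)-P_y(a-1)\ge c-\Delta x-P_y(a-1).$$

In both cases (16) holds.

**Step 4: conclusion.** By (8) and Step 2, $\tau_1\le D_1\le\lceil\tau_1\rceil$. Thus $\{D_a\}$ and $\{\tau_a\}$ define the same policy, and $D_1\le\beta$ by definition.

Since $\tau_a\le D_a\le D^*$ for every $a$, the second line of (11) holds, and Step 1 gives the third.

The first line is an identity for $a=1$. If $2\le a\le D_1$, then $\beta\ge2$, and so $D^*=Q(\beta)/\Delta>\beta$. Hence $D_1$ is an integer or equals $\beta$, and (16) with $x=D_1$ is the required bound. ∎

**Remark (ties).** Definition 1 uses the tie rule of [7], [8], whereas [1] permits both actions at $d=D_a$. The difference matters only when $D_1$ is an integer larger than $\tau_1$. In that case Step 3 gives strict inequality for $2\le a\le D_1$. Moreover $D^*>1$ by Step 1, so the third line of (11) does not involve $a=1$. Lowering $D_1$ slightly therefore preserves the policy and all the bounds. After this change, at every integer state, idling attains the minimum in (2) exactly when $d\le D_a$, and updating exactly when $d\ge D_a$.

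*Proof of Corollary 1.* By Theorem 1, it suffices to show that $d>\tau_a$. If $c<d\Delta$, then $d>D^*\ge\tau_a$.

Otherwise, $W<\widehat W(a,d)$ forces the first case of (12), and $Q(a)\le d\Delta\le c<Q(z)$. Thus $a\le\beta<z$. Applying (16) with $x=y=\beta$ gives

$$\tau_a\le\beta+\frac{a-1}{\Delta}\Big(\beta-\frac a2\Big)<z+\frac{a-1}{\Delta}\Big(z-\frac a2\Big)=d.\qquad ∎$$

## References

[1] J. Sun, Z. Jiang, S. Zhou, and Z. Niu, "Optimizing information freshness in broadcast network with unreliable links and random arrivals: An approximate index policy," in *Proc. IEEE INFOCOM Workshops*, 2019, pp. 115–120. arXiv:1903.03723.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[3] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, pp. 287–298, 1988.

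[4] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, pp. 2637–2650, 2018.

[5] Y.-P. Hsu, "Age of information: Whittle index for scheduling stochastic arrivals," in *Proc. IEEE ISIT*, 2018, pp. 2634–2638.

[6] J. Niño-Mora, "Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis," arXiv:2601.13130, 2026.

[7] Z. Jiang, B. Krishnamachari, S. Zhou, and Z. Niu, "Can decentralized status update achieve universally near-optimal age-of-information in wireless multiaccess channels?" in *Proc. ITC 30*, 2018, pp. 144–152.

[8] J. Sun, Z. Jiang, B. Krishnamachari, S. Zhou, and Z. Niu, "Closed-form Whittle's index-enabled random access for timely status update," *IEEE Trans. Commun.*, vol. 68, no. 3, pp. 1538–1551, 2020.

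[9] Z. Tang, Z. Sun, N. Yang, and X. Zhou, "Whittle index based scheduling policy for minimizing the cost of age of information," arXiv:2109.05869, 2021.

[10] L. I. Sennott, "Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs," *Oper. Res.*, vol. 37, no. 4, pp. 626–633, 1989.

[11] S. Banerjee and S. Ulukus, "When to preempt in a status update system?" arXiv:2402.00845, 2024.
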